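\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Op}{O_{\mathbf{P}}}
\newcommand{\op}{o_{\mathbf{P}}}
\newcommand{\gh}{\widehat{\gamma}_{1,K}}
\newcommand{\gt}{\widetilde{\gamma}_{1,K}}
\newcommand{\toP}{\overset{\mathbf{P}}{\rightarrow}}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}
\begin{document}

\begin{center}
{\Large\textbf{Turning points of the Nelson-Aalen kernel plot}}\\
{\Large\textbf{for the tail index of right censored data}}\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent The Nelson-Aalen kernel estimator of a censored tail index was proposed mainly for the stability of its plot against the number $k$ of upper order statistics. We measure this stability by counting the turning points of the plot. When more than half of the extremes are uncensored, the count for the log-spacing form of the estimator is logarithmic in $k$ if and only if the kernel and its derivative vanish at $1$. We then find the exact constant and prove a central limit theorem. The turning points cease at the order of the optimal sample fraction, and the last one gives a rate-optimal choice of $k$. When fewer than half of the extremes are uncensored, the count is bounded in probability, although the estimator is no longer $\sqrt{k}$-consistent.\medskip

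\noindent\textbf{Keywords and phrases:} Hill plot; Kernel estimation; Random censoring; Rice formula; Sample fraction.

\noindent\textbf{AMS 2020 Subject Classification:} Primary 62G32; 62N02; 60G15.

\section{\textbf{Introduction}}

\noindent Let $X_1,\dots,X_n$ and $C_1,\dots,C_n$ be two independent samples of positive random variables, with continuous distribution functions $F$ and $G$. Only $Z_j:=\min(X_j,C_j)$ and $\delta_j:=\mathbb{I}_{\{X_j\le C_j\}}$ are recorded, and $H$ denotes the distribution function of $Z_j$. The tails $\overline F:=1-F$ and $\overline G:=1-G$ are of Pareto type: for some $\gamma_1,\gamma_2>0$ and all $x>0$,
\begin{equation}\label{RV}
\overline F(ux)/\overline F(u)\to x^{-1/\gamma_1}\quad\text{and}\quad
\overline G(ux)/\overline G(u)\to x^{-1/\gamma_2},\quad\text{as }u\to\infty .
\end{equation}
The limiting proportion of uncensored extremes is $p:=\gamma_2/(\gamma_1+\gamma_2)$. Complete data are also allowed, and correspond to $p=1$. We write $Z_{(1)}>\dots>Z_{(n)}$ for the ordered sample and $\delta_{(i)}$ for the indicator attached to $Z_{(i)}$.

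For complete data, $\gamma_1$ is usually estimated by the method of \cite{Hill75} or by its kernel version, due to \cite{CDM85}. Under censoring, \cite{EFG08} divided Hill's estimator by an estimate of $p$, and \cite{WW14} used Kaplan-Meier integrals. The limit theory of the latter is developed in \cite{BWW19} and \cite{BR23}, and a kernel version appears in \cite{NS21}. \cite{MNS25} worked with the Nelson-Aalen estimator instead. \cite{GNM25} added a kernel to that construction, and \cite{NGM26} proposed a weighted and truncated variant which is asymptotically normal for every $0<p<1$.

This paper is about the estimator of \cite{GNM25}. We consider kernels $K:[0,1]\to\mathbb{R}_+$ and two conditions on them:
\begin{itemize}
\item $[K1]$ $K\in C^3[0,1]$, $K(0)>0$ and $\int_0^1K(s)ds=1$.
\item $[K2]$ $K(1)=K'(1)=0$.
\end{itemize}
Condition $[K1]$ is assumed throughout. The biweight and triweight kernels, $K_2(s):=\frac{15}{8}(1-s^2)^2$ and $K_3(s):=\frac{35}{16}(1-s^2)^3$, satisfy $[K2]$. The indicator kernel $K_1:=1$ and the Epanechnikov kernel do not. Set $g_K(s):=sK(s)$, $w_K:=g_K'$ and
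\[
a_k:=\sum_{i=k+1}^n\frac{\delta_{(i)}}{i},\qquad \Delta_i:=\log\frac{Z_{(i)}}{Z_{(i+1)}}.
\]
The Nelson-Aalen survival function $\overline F_n^{(NA)}$ equals $e^{-a_k}$ at $Z_{(k+1)}$, and the estimator reads
\begin{equation}\label{sum}
\gh(k):=\sum_{i=1}^k\frac{\delta_{(i)}}{i}\,e^{a_k-a_{i-1}}\,w_K\left(e^{a_k-a_{i-1}}\right)\log\frac{Z_{(i)}}{Z_{(k+1)}} .
\end{equation}
For $K=K_1$ it is the estimator of \cite{MNS25}. \cite{GNM25} study (\ref{sum}) after an integration by parts. Once stopped at the largest observation, their integral is the log-spacing form
\begin{equation}\label{int}
\gt(k):=\int_{Z_{(k+1)}}^{Z_{(1)}}g_K\left(\frac{\overline F_n^{(NA)}(y)}{\overline F_n^{(NA)}(Z_{(k+1)})}\right)\frac{dy}{y}
=\sum_{i=1}^k g_K\left(e^{a_k-a_i}\right)\Delta_i .
\end{equation}
The two forms are not identical, but they differ by $\Op(k^{-\theta})$ for every $\theta<p$ (Lemma \ref{L2}). For $p>1/2$, \cite{GNM25} obtained asymptotic normality, with bias factor and variance
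\[
\mu_K:=\int_0^1s^{-\tau_1}K(s)ds\quad\text{and}\quad\sigma_K^2:=\gamma_1^2\int_0^1s^{1-1/p}K^2(s)ds,
\]
where $\tau_1$ is the second-order parameter of $F$.

The practical advantage they stress is of another kind: the plot of the estimator against $k$ is smooth and stable. This is supported by figures, and a limit theorem at a single $k$ cannot express it. We ask: \emph{how many times does the plot change direction, and how does this depend on the kernel and on the censoring?}

For a sequence $x$, the number of turning points $N(x;k)$ is the number of sign changes among $x(2)-x(1),\dots,x(k)-x(k-1)$, zeros being discarded. We also use a count which ignores very small swings. Let $N^{(\theta)}(x;k)$ be the largest $m$ for which there are indices
\[
i_0<j_0\le i_1<j_1\le\dots\le i_m<j_m\le k
\]
such that the differences $x(j_l)-x(i_l)$ alternate in sign and exceed $i_l^{-\theta}$ in absolute value; it is $0$ if there are no such indices. Clearly $N^{(\theta)}\le N$. For $\theta>1/2$, the ignored swings are negligible against the standard error.

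We know of no asymptotic result on these counts for a tail index plot, even with complete data. \cite{MT94} and \cite{RS97} described the Hill plot and its moving averages when $k$ stays within a fixed order of magnitude. \cite{DHR00} studied the time that the Hill plot spends near the true value. The closest work is that of \cite{Wager14}, who built an estimator with a smooth limit process and proposed to select $k$ by penalizing its derivative; he analyzed this rule for the limit process. In density estimation, the modes of a kernel estimator were counted by \cite{MMF92}, from whom we borrow the idea of combining a Gaussian approximation with Rice's formula. See also \cite{HMZ04} on the biweight and triweight kernels. In our problem, all orders of magnitude of $k$ up to the optimal one contribute equally to the count, so they must be controlled together.

Section \ref{sec2} states the results on the number of turning points. Section \ref{sec3} uses the last turning point to select the sample fraction. Section \ref{sec4} treats the usual kernels and the exact Pareto model. All proofs are in Section \ref{sec5}.

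\section{\textbf{Main results}}\label{sec2}

\noindent For a distribution function $L$, let $U_L(t):=\inf\{x:L(x)\ge1-1/t\}$. We assume the second-order condition
\begin{equation}\label{SO}
\lim_{t\to\infty}\frac{U_F(tx)/U_F(t)-x^{\gamma_1}}{A_1^*(t)}=x^{\gamma_1}\frac{x^{\tau_1}-1}{\tau_1},\quad x>0,\quad\text{with }\tau_1<0.
\end{equation}
Here $|A_1^*|$ is regularly varying with index $\tau_1$, and $A_1^*$ eventually has a constant sign $\varsigma$. Put $A_1:=A_1^*(1/\overline F)$. A sequence $k_n$ is called intermediate if $k_n\to\infty$ and $k_n/n\to0$. Bias and standard error balance at an intermediate sequence $k^*=k_n^*$ such that
\begin{equation}\label{kstar}
\sqrt{k^*}\,\left|A_1\left(U_H(n/k^*)\right)\right|\to1 .
\end{equation}
Such a sequence exists because $|A_1(U_H)|$ is regularly varying with index $p\tau_1$, and it satisfies $\log k^*/\log n\to-2p\tau_1/(1-2p\tau_1)$. For $p>1/2$ and under $[K2]$, define
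\begin{equation}\label{nu}
\nu_K(p):=\frac1\pi\left\{p^2\,\frac{\int_0^1s^{1-1/p}\left\{(sw_K(s))'\right\}^2ds}{\int_0^1s^{1-1/p}w_K^2(s)\,ds}-\frac14\right\}^{1/2}.
\end{equation}
This number is positive and finite, see (\ref{nu2}). If $[K2]$ fails, put $\nu_K(p):=\infty$.

\begin{theorem}\label{T1}
Assume (\ref{RV}), (\ref{SO}), $[K1]$ and $1/2<\theta<p\le1$. Let $k_n$ be any intermediate sequence and set $m_n:=\min(k_n,k^*)$. Then each of the ratios
\[
\frac{N(\gt;k_n)}{\log m_n},\qquad\frac{N^{(\theta)}(\gt;k_n)}{\log m_n},\qquad\frac{N^{(\theta)}(\gh;k_n)}{\log m_n}
\]
tends in probability to $\nu_K(p)$. Assume in addition that $[K2]$ holds, and that either the data are complete or $\overline G(x)=D_1x^{-1/\gamma_2}(1+O(x^{-\epsilon}))$ for some $D_1,\epsilon>0$. Then
\[
\frac{N(\gt;k_n)-\nu_K(p)\log m_n}{\sqrt{\log m_n}}\toD\mathcal N\left(0,s_K^2(p)\right),
\]
where $s_K^2(p)\in(0,\infty)$ depends only on $K$ and $p$.
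\end{theorem}

\begin{theorem}\label{T2}
Assume (\ref{RV}), (\ref{SO}), $[K1]$, $[K2]$ and $p<1/2$. Then $N(\gt;k_n)=\Op(1)$ for every intermediate sequence $k_n$. More precisely,
\[
\lim_{J\to\infty}\limsup_{n\to\infty}\PP\left(\gt(J),\dots,\gt(k_n)\text{ has two or more turning points}\right)=0 .
\]
At the same time, $\sqrt{k_n}\,|\gt(k_n)-\gamma_1|\toP\infty$.
\end{theorem}

\begin{remark}
The constant $\nu_K(p)$ depends on $F$ and $G$ only through $p$. If $k_n\ge k^*$, the plot has about $\nu_K(p)\{-2p\tau_1/(1-2p\tau_1)\}\log n$ turning points, whatever the intermediate sequence $k_n$.
\end{remark}

\begin{remark}
A plot with few oscillations is not evidence of accuracy. As $p\downarrow1/2$, formula (\ref{nu2}) shows that $\nu_K(p)$ is of order $\sqrt{2p-1}$, while $\sigma_K$ is of order $1/\sqrt{2p-1}$. The oscillations thus disappear at the rate at which the standard deviation grows. Theorem \ref{T2} is the continuation of this effect.
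\end{remark}

\begin{remark}
The boundary cases $p=1/2$ and $\tau_1=0$ are not covered. When $[K2]$ fails, we find the exact order of the count only in the setting of Proposition \ref{P1}.
\end{remark}

\section{\textbf{Optimal sample fraction}}\label{sec3}

\noindent For $p>1/2$, the value of $k$ which minimizes the asymptotic mean squared error has the order of $k^*$, which depends on unknown second-order quantities. By Theorem \ref{T1}, the count stops growing near $k^*$. This suggests reading the sample fraction off the plot, by taking its last turning point:
\[
\widehat k:=\min\left\{k:\ \gt(k),\gt(k+1),\dots,\gt(k_n)\text{ is monotone}\right\}.
\]
The only input is an intermediate sequence with $k_n/k^*\to\infty$. The integer part of $n/\log n$ qualifies for all $F$ and $G$. To describe the limit, let $W$ be a standard Wiener process and put, for $x>0$,
\[
\mathcal Y_0(x):=\gamma_1\sqrt p\int_0^xg_K\left((y/x)^p\right)\frac{dW(y)}{y},\qquad
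\mathcal Y(x):=\mathcal Y_0(x)+\varsigma\mu_Kx^{-p\tau_1}.
\]

\begin{theorem}\label{T3}
Assume (\ref{RV}), (\ref{SO}), $[K1]$, $[K2]$ and $p>1/2$. Let $k_n$ be intermediate with $k_n/k^*\to\infty$. Almost surely, $\mathcal Y$ is twice continuously differentiable and $\mathcal Y'$ has a largest zero $R\in(0,\infty)$. Moreover,
\[
\left(\frac{\widehat k}{k^*},\ \sqrt{k^*}\left(\gt(\widehat k)-\gamma_1\right)\right)\toD\left(R,\mathcal Y(R)\right).
\]
The same holds with $\gh(\widehat k)$ in place of $\gt(\widehat k)$.
\end{theorem}

\noindent The rule attains the rate of the best deterministic $k$. It uses no penalty, no resampling and no estimate of $p$ or $\tau_1$, and its limit law does not depend on $k_n$. The ratio $\widehat k/k^*$ stays random, so we do not claim the optimal constant, which \cite{DK98} reach for complete data by estimating $\tau_1$. The result is also for fixed $F$ and $G$. Adaptation that is uniform over larger classes has an iterated-logarithm cost \citep{CK15}.

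\section{\textbf{Usual kernels and Pareto data}}\label{sec4}

\noindent For the biweight and triweight kernels, the integrals in (\ref{nu}) are elementary:
\begin{align*}
\nu_{K_2}(p)&=\frac1{2\pi}\left\{\frac{(2p-1)(10p-1)(23p^2-9p+1)}{5p^2-3p+1}\right\}^{1/2},\\
\nu_{K_3}(p)&=\frac1{2\pi}\left\{\frac{(2p-1)(14p-1)(22p^2-8p+1)}{14p^2-8p+3}\right\}^{1/2}.
\end{align*}
For instance, $\nu_{K_2}(1)=3\sqrt5/(2\pi)$. The next result gives the count without smoothing. It also shows that, for the form (\ref{sum}), the tolerance in Theorem \ref{T1} cannot be dropped.

\begin{proposition}\label{P1}
Let $\overline F(x)=x^{-1/\gamma_1}$ and, unless the data are complete, $\overline G(x)=x^{-1/\gamma_2}$, for $x\ge1$. Let $p>1/2$ and let $k_n$ be intermediate.
\begin{itemize}
\item[(i)] If $K=K_1$, then $N(\gh;k_n)/k_n$ and $N(\gt;k_n)/k_n$ tend in probability to $2\varpi(1-\varpi)$, where $\varpi:=p(1-e^{-1/p})$.
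\item[(ii)] If $K$ satisfies $[K1]$ and $[K2]$, and $p<1$, then
\[
\frac{N(\gh;k_n)}{k_n}\toD2p(1-p)\int_0^1\mathbb I_{\{\mathcal Y_0'(x)>0\}}dx .
\]
The limit is almost surely positive and has mean $p(1-p)$.
\end{itemize}
\end{proposition}

\noindent The reason for (ii) is that (\ref{sum}) drops slightly at each censored observation, which gives a saw-tooth on every rising stretch of the plot. The form (\ref{int}) is constant at these steps and is therefore the one to draw. Table \ref{tab} evaluates the limiting constants.

\begin{table}[h]\centering
\begin{tabular}{l||c|c|c|c|c}
$p$&$0.55$&$0.60$&$0.75$&$0.90$&$1$\\\hline
$K_1$ (Pareto data), limit of $N/k_n$&$0.50$&$0.50$&$0.49$&$0.48$&$0.47$\\
$K_2$, limit of $N/\log m_n$&$0.20$&$0.31$&$0.62$&$0.89$&$1.07$\\
$K_3$, limit of $N/\log m_n$&$0.14$&$0.22$&$0.43$&$0.62$&$0.74$\\\hline
\end{tabular}\medskip
\caption{Growth constants of the number of turning points of the plot (\ref{int}).}\label{tab}
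\end{table}

\section{\textbf{Proof}}\label{sec5}

\noindent We first write the plot as a convolution on the Nelson-Aalen time scale. We then compare the zeros of its derivative with those of a Gaussian process. Below, $c$ is a positive constant which does not depend on $n$ and may change from line to line. All $\Op$ and $\op$ terms are uniform over the stated ranges.

\subsection{Preliminary results}

Let $\Lambda:=-\log\overline F$ and $T_{(i)}:=\Lambda(Z_{(i)})$. The variables $\Lambda(X_j)$ are standard exponential. Define
\[
r(t):=n\PP(\Lambda(Z_1)\ge t),\quad v(t):=\int_0^t\frac{du}{r(u)},\quad\alpha_k:=\Lambda(U_H(n/k)),\quad t_n:=\alpha_1 .
\]
For $t>0$ we have $r(t)=n\overline H(U_F(e^t))$. The ratio $r(t+s)/r(t)$ is therefore free of $n$ and tends to $e^{-s/p}$, locally uniformly, as $t\to\infty$. By Potter's inequalities, for each $\epsilon>0$,
\begin{equation}\label{Potter}
c^{-1}e^{-(1/p+\epsilon)s}\le r(t+s)/r(t)\le c\,e^{-(1/p-\epsilon)s},\qquad s,t\ge0 .
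\end{equation}
Hence $\int_0^tr^{-m}\le c\,r(t)^{-m}$ for $m>0$, and $v\asymp1/r$ on $[1,\infty)$. Since $r(\Lambda(z)+)\le n\overline H(z)\le r(\Lambda(z))$, we have $r\ge1$ on $[0,t_n]$ and $r(\alpha_k)\sim k$ uniformly in $1\le k\le k_n$. Consequently $t_n-\alpha_k\sim p\log k$ along intermediate sequences.

We call the points $a_k$ \emph{knots}. They satisfy $a_{k-1}-a_k=\delta_{(k)}/k$. For $u\ge0$, put
\[
\kappa(u):=\#\{1\le i<n:a_i>u\},\qquad Q(u):=Z_{(\kappa(u)+1)},\qquad\chi(u):=\Lambda(Q(u))-u .
\]

\begin{lemma}\label{L1}
Let $0<p\le1$. On an enlarged probability space there is a Wiener process $B=B_n$ such that, with $\mathbb B(u):=\int_0^ur^{-1/2}dB$,
\begin{equation}\label{chi}
\begin{aligned}
\chi(u)&=\mathbb B(u)+\Op\left(r(u)^{-3/5}\right),&&1\le u\le t_n,\\
\chi(u)&=t_n-u+\Op(1),&&u\ge t_n .
\end{aligned}
\end{equation}
For each $\eta<1/2$, $\mathbb B(u)=\Op(r(u)^{-\eta})$ on $[0,t_n]$. Furthermore, $a_0=t_n+\Op(1)$ and
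\begin{equation}\label{knots}
a_k=\alpha_k+\Op(1),\qquad1\le k\le k_n,
\end{equation}
and the remainder in (\ref{knots}) is $\op(1)$ on $j_n\le k\le k_n$ whenever $j_n\to\infty$. The statements on $a_k$ also hold for $T_{(k+1)}$.
\end{lemma}

\begin{proof}
The $\overline H(Z_{(k)})$ are uniform order statistics. Thus $\log(n\overline H(Z_{(k)})/k)$ is $\Op(1)$ for $k\ge1$ and $\op(1)$ for $k\ge j_n$. With the properties of $r$, this gives the statements on $T_{(k+1)}$.

Let $Y(t):=\#\{i:T_{(i)}\ge t\}$ and $\widehat\Lambda(t):=\sum_{T_{(i)}\le t}\delta_{(i)}/i$. Almost surely, only censored $T_{(i)}$ can be tied, so $\widehat\Lambda(T_{(k+1)})=a_k$. The process $M(t):=\widehat\Lambda(t)-\min(t,T_{(1)})$ is the usual Nelson-Aalen martingale. It has jumps $1/Y$ at rate $Y$, and $\langle M\rangle(t)=\int_0^tY^{-1}$, where $0^{-1}:=0$. The variable $Y(t)$ is binomial with mean $r(t)$. Hence, on $[0,t_n]$, we have $\EE Y^{-m}\le c\,r^{-m}$ for $m=1,2,3$ and, by the Cauchy-Schwarz inequality, $\EE|Y^{-1}-r^{-1}|\le c\,r^{-3/2}$.

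Take a partition $(s_i)$ of $[0,t_n]$ with mesh at most $1/n$, and let $d_i:=M(s_i)-M(s_{i-1})$. Since $r\le n$, the Burkholder-Rosenthal inequality gives
\[
\EE d_i^4\le c\,\EE\left(\int_{s_{i-1}}^{s_i}Y^{-1}\right)^2+c\,\EE\int_{s_{i-1}}^{s_i}Y^{-3}\le c\int_{s_{i-1}}^{s_i}r^{-3}.
\]
We use Skorokhod's embedding for martingales \citep[Theorem A.1]{HH80}. It provides a Wiener process $W$ and times $0=\sigma_0\le\sigma_1\le\cdots$ such that $M(s_i)=W(\sigma_i)$, the sequence $\sigma_i-\sum_{l\le i}d_l^2$ is a martingale, and $\EE(\sigma_i-\sigma_{i-1})^2\le c\,\EE d_i^4$. The sequence $\sum_{l\le i}d_l^2-\langle M\rangle(s_i)$ is a martingale in the original filtration. Applying Doob's inequality to both, we get for $t\le t_n$
\[
\EE\max_{s_i\le t}|\sigma_i-v(s_i)|\le c\left(\int_0^tr^{-3}\right)^{1/2}+c\int_0^tr^{-3/2}\le c\,r(t)^{-3/2}.
\]
Multiply by $r(t)^{5/4}$ and sum over $t=t_n,t_n-1,\dots$. The sum is bounded by (\ref{Potter}), so $\sigma_i-v(s_i)=\Op(r(s_i)^{-5/4})$.

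Now $v(t_n)\le c$, and $W$ is H\"older continuous of every order $\eta<1/2$ on bounded intervals. Taking $\eta=12/25$ yields
\begin{equation}\label{NA}
\widehat\Lambda(t)=t+W(v(t))+\Op\left(r(t)^{-3/5}\right),\qquad0\le t\le t_n,
\end{equation}
first at the points $s_i$, and then everywhere by the monotonicity of $\widehat\Lambda$. The term $(t-T_{(1)})^+$ has been absorbed in the remainder: it is $\Op(1)$, and it vanishes unless $r(t)\le r(T_{(1)})=\Op(1)$. Define $B$ by $\mathbb B=-W(v)$. The bound on $\mathbb B$ follows from H\"older continuity at $0$. The statements on $a_k$ follow from those on $T_{(k+1)}$, from (\ref{NA}) and from $\widehat\Lambda(\infty)-\widehat\Lambda(t_n)\le Y(t_n)=\Op(1)$.

It remains to invert (\ref{NA}). Note that $\Lambda(Q(u))=\inf\{t:\widehat\Lambda(t)>u\}$ for $u<a_0$. Work on an event of probability close to $1$ on which the above $\Op$ factors are bounded. For $1\le u\le t_n-D$, set $t_\pm:=u+\mathbb B(u)\pm c_1r(u)^{-3/5}$. If $D$ is large, then $|t_\pm-u|\le c\,r(u)^{-12/25}\le1$. It follows that
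\[
|v(t_\pm)-v(u)|\le c\,r(u)^{-37/25}\quad\text{and}\quad|\mathbb B(t_\pm)-\mathbb B(u)|\le c\,r(u)^{-7/10}.
\]
Choosing first $c_1$ and then $D$ large, we get $\widehat\Lambda(t_-)<u<\widehat\Lambda(t_+)$ from (\ref{NA}). This proves (\ref{chi}) for $u\le t_n-D$. For larger $u$, $\Lambda(Q(u))$ lies between its value at $t_n-D$ and $T_{(1)}$, and both are $t_n+\Op(1)$.
\end{proof}

\noindent The gaps between knots are at most $1$, so (\ref{knots}) implies that
\begin{equation}\label{kappa}
\log\{(\kappa(a)+1)/r(a)\}=\Op(1),\qquad\alpha_{k_n}+1\le a\le t_n .
\end{equation}
With probability tending to $1$, we also have $\kappa(a)<k_n$ on this range.

From now on, put $f(s):=g_K(e^{-s})$ for $s\ge0$. By $[K1]$, $\int_0^\infty f=1$ and
\begin{equation}\label{f}
(-1)^jf^{(j)}(s)=K(0)e^{-s}+O(e^{-2s}),\qquad j=0,1,2,3 .
\end{equation}
Condition $[K2]$ means that $f(0)=f'(0)=0$.

\begin{lemma}\label{L2}
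For every $\theta<p$, $d(k):=\gh(k)-\gt(k)=\Op(k^{-\theta})$ on $1\le k\le k_n$.
\end{lemma}

\begin{proof}
Let $\ell_{i,k}:=\log(Z_{(i)}/Z_{(k+1)})$ for $i\ge1$, and $\ell_{0,k}:=\ell_{1,k}$. Summation by parts in (\ref{int}) gives
\begin{equation}\label{d}
d(k)=\sum_{i=0}^ke_i(a_k)\ell_{i,k},
\end{equation}
where $e_0(a):=-f(a_0-a)$ and, for $i\ge1$,
\[
e_i(a):=\int_{a_i}^{a_{i-1}}\{f'(u-a)-f'(a_{i-1}-a)\}du .
\]
By (\ref{f}), $|e_i(a)|+|e_i'(a)|\le c(i+1)^{-2}e^{a-a_i}$ for $a\le a_i$. By Lemma \ref{L1} and Potter's inequalities, $e^{a_k-a_i}=\Op(((i+1)/k)^{p-\epsilon})$ and $\ell_{i,k}=\Op(\log2k)$. The claim follows because $\sum_i(i+1)^{p-\epsilon-2}<\infty$.
\end{proof}

\noindent We interpolate the plot by
\[
\Gamma(a):=\sum_{i=1}^{\kappa(a)}f(a_i-a)\Delta_i .
\]
The value $\gt(k)$ always lies between $\Gamma(a_k)$ and $\Gamma(a_k-)$. Under $[K2]$, we have $\gt(k)=\Gamma(a_k)$ and $\Gamma$ has a Lipschitz derivative; $\Gamma''$ then denotes the right derivative of $\Gamma'$. In particular,
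\begin{equation}\label{step}
\gt(k)-\gt(k-1)=-\int_{a_k}^{a_{k-1}}\Gamma'(a)da\qquad\text{under }[K2].
\end{equation}
In what follows, $j=0$ for a general kernel, and $j\in\{0,1,2\}$ under $[K2]$. Define
\[
\mathcal L_j\phi(a):=(-1)^{j+1}\int_0^\infty f^{(j+1)}(s)\{\phi(a+s)-\phi(a)\}ds .
\]
Since $\log Q(a+s)-\log Q(a)=\sum_{a<a_i\le a+s}\Delta_i$, we have $\Gamma^{(j)}=\mathcal L_j\log Q$. By (\ref{f}),
\begin{equation}\label{Lb}
|\mathcal L_j\phi(a)|\le c|\phi(a)|+c\int_a^\infty e^{a-u}|\phi(u)|du .
\end{equation}
Let $A(t):=A_1^*(e^t)$. When $p>1/2$, define the centered Gaussian processes
\[
\Xi_j(a):=\mathcal L_j\mathbb B(a)=(-1)^j\int_a^\infty f^{(j)}(u-a)r(u)^{-1/2}dB(u).
\]
They are continuous, and under $[K2]$ we have $\Xi_0'=\Xi_1$ and $\Xi_1'=\Xi_2$.

\begin{lemma}\label{L3}
Let $\underline a_n\to\infty$. For $\underline a_n\le a\le t_n$,
\begin{equation}\label{exp1}
\Gamma^{(j)}(a)=\gamma_1\mathbb I_{\{j=0\}}+\gamma_1\mathcal L_j\chi(a)+\tau_1^j\mu_KA(a)+\op\left(|A(a)|+e^{a-t_n}\right).
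\end{equation}
If $1/2<\vartheta<\min(p,3/5)$, then on the same range
\begin{equation}\label{exp2}
\Gamma^{(j)}(a)=\gamma_1\mathbb I_{\{j=0\}}+\gamma_1\Xi_j(a)+\{\tau_1^j\mu_K+\op(1)\}A(a)+\Op\left(r(a)^{-\vartheta}\right).
\end{equation}
\end{lemma}

\begin{proof}
Since $\tau_1<0$, condition (\ref{SO}) implies that, for some constant $c_F$,
\[
\log U_F(e^t)=c_F+\gamma_1t+(1+o(1))A(t)/\tau_1,
\]
see \citet[Theorem B.2.2]{dHF06}. We have $U_F(e^{\Lambda(z)})\le z\le U_F(e^{\Lambda(z)}+)$. Therefore, for $u\ge\underline a_n$,
\[
b(u):=\log Q(u)-c_F-\gamma_1u-\gamma_1\chi(u)=(1+\op(1))A(u+\chi(u))/\tau_1 .
\]
For $u\le t_n-D$, Lemma \ref{L1} shows that $\chi(u)$ is uniformly small in probability when $D$ is large. For $u\ge t_n-D$, both $b(u)$ and $A(u)$ are $\op(1)$. Hence
\[
b(u)=A(u)/\tau_1+\op\left(|A(u)|+\min(1,e^{2(u-t_n)})\right).
\]
The operator $\mathcal L_j$ maps constants to $0$, the identity to $\mathbb I_{\{j=0\}}$, and $e^{\tau_1u}/\tau_1$ to $\tau_1^j\mu_Ke^{\tau_1a}$. Since $A(a+s)/A(a)\to e^{\tau_1s}$ boundedly on $s\ge0$, dominated convergence and (\ref{Lb}) give (\ref{exp1}).

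Now let $p>1/2$. From $\EE|\mathbb B(u)|\le c\,r(u)^{-1/2}$, (\ref{Potter}) and (\ref{chi}), we get
\[
\int_{t_n}^\infty e^{t_n-u}|\chi(u)-\mathbb B(u)|du=\Op(1).
\]
On $[1,t_n]$ we have $\chi-\mathbb B=\Op(r^{-\vartheta})$. As $\vartheta<p$, both $\int_a^\infty e^{a-u}r(u)^{-\vartheta}du$ and $e^{a-t_n}$ are at most $c\,r(a)^{-\vartheta}$. Thus (\ref{exp2}) follows from (\ref{exp1}) and (\ref{Lb}).
\end{proof}

\noindent Let $\mathcal Z(\phi;I)$ be the number of zeros of $\phi$ in $I$. Put $\lambda:=1/(2p)$ and $\psi(s):=f'(s)e^{\lambda s}$ for $s\ge0$. Under $[K2]$, an integration by parts gives
\[
\int_0^\infty\psi'^2=\int_0^\infty f''(s)^2e^{s/p}ds-\lambda^2\int_0^\infty\psi^2 .
\]
The substitution $x=e^{-s}$ then shows that (\ref{nu}) can be written as
\begin{equation}\label{nu2}
\nu_K(p)=\frac p\pi\,\frac{\|\psi'\|_2}{\|\psi\|_2}.
\end{equation}

\begin{lemma}\label{L4}
Let $p>1/2$ and $\xi_{j,a}(s):=\sqrt{r(a)}\,\Xi_j(a+s)$. Parts (ii) and (iii) assume $[K2]$.
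\begin{itemize}
\item[(i)] The supremum norm and the $1/3$-H\"older constant of $\xi_{j,a}$ on $[0,1]$ have expectations bounded in $a\ge0$. As $a\to\infty$, the $\xi_{j,a}$ converge jointly in law, locally uniformly, to
\[
\Xi_j^\circ(s):=(-1)^j\int_s^\infty f^{(j)}(u-s)e^{\lambda u}dB(u),\qquad s\in\mathbb R,
\]
where $B$ is a two-sided Wiener process.
\item[(ii)] $\PP\left(\min_{[0,1]}\max(|\xi_{1,a}|,|\xi_{2,a}|)\le\epsilon\right)\le c\,\epsilon^{1/8}$ for all $a\ge0$ and $\epsilon>0$.
\item[(iii)] $\EE\,\mathcal Z(\Xi_1;[a,a+1])\to\nu_K(p)/p$ as $a\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The laws do not depend on $n$. By (\ref{Potter}) and (\ref{f}), the covariances converge, the variances are bounded, and $\EE(\xi_{j,a}(s)-\xi_{j,a}(s'))^2\le c|s-s'|$ on compact sets. The processes are Gaussian, so Kolmogorov's criterion gives the moment bounds and tightness.

(ii) We may assume $\epsilon\le1$. The H\"older constant of $\xi_{2,a}=\xi_{1,a}'$ exceeds $\epsilon^{-1/8}$ with probability at most $c\,\epsilon^{1/8}$. If it does not, and the event in (ii) occurs, then $|\xi_{1,a}|\le3\epsilon^{7/8}$ at some point of a fixed grid of mesh $\epsilon^{3/4}$. The variance of $\xi_{1,a}(s)$ is at least $\int_0^\infty f'^2>0$. The last event therefore has probability at most $c\,\epsilon^{7/8-3/4}$.

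(iii) By Rice's formula \citep[Theorem 3.2]{AW09}, the zeros of a centered $C^1$ Gaussian process $\xi$ with positive variance have intensity
\[
\frac{\{\operatorname{Var}\xi\operatorname{Var}\xi'-\operatorname{Cov}^2(\xi,\xi')\}^{1/2}}{\pi\operatorname{Var}\xi}.
\]
Since the covariances converge, the intensity for $\Xi_1$ tends to that for $\Xi_1^\circ$. The latter process has the same zeros as the stationary process $e^{-\lambda s}\Xi_1^\circ(s)=-\int_s^\infty\psi(u-s)dB(u)$, whose intensity is $\|\psi'\|_2/(\pi\|\psi\|_2)$.
\end{proof}

\begin{lemma}\label{L5}
On a compact interval $I$, let $\xi$ be $C^1$, and let $\phi$ and $\varepsilon>0$ be Lipschitz. Suppose that, for some $c_0\ge1$, we have $\max(|\xi|,|\xi'|)>c_0\varepsilon$ everywhere, and that almost everywhere
\[
|\varepsilon'|\le c_0\varepsilon,\qquad|\phi-\xi|\le\varepsilon/2,\qquad|\phi'-\xi'|\le\varepsilon/2 .
\]
Then $\mathcal Z(\phi;I)$ and $\mathcal Z(\xi;I)$ are finite and differ by at most $2$. The function $\phi$ changes sign at each interior zero, and between any two of its zeros there is a point where $|\phi|\ge\varepsilon/2$.
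\end{lemma}

\begin{proof}
All the zeros lie in the compact set $\{|\xi|\le\varepsilon\}$. Near each point of this set, $|\xi'|>c_0\varepsilon$, so that $\xi$, $\xi\pm\varepsilon$ and $\phi$ are strictly monotone in the same direction. The set is thus a finite union of disjoint intervals, each containing at most one zero of $\xi$ and one zero of $\phi$. On such an interval which avoids the endpoints of $I$, $\xi$ runs from $\mp\varepsilon$ to $\pm\varepsilon$, so both functions vanish exactly once. Outside the set, $|\phi|\ge\varepsilon/2$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Put
\[
a^*:=\alpha_{k^*},\qquad a^\circ:=\max(\alpha_{k_n},a^*),\qquad L_n:=t_n-a^\circ\sim p\log m_n,
\]
and use Lemma \ref{L3} with $\underline a_n:=\min(\alpha_{k_n},a^*)/2$. By (\ref{kstar}), $\sqrt{r(a^*)}|A(a^*)|\to1$. Since $\lambda-\tau_1>1/2$, Potter's inequalities give
\begin{equation}\label{bias}
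\begin{aligned}
\sqrt{r(a)}\,|A(a)|&\le c\,e^{(a^*-a)/2},&&a\ge a^*,\\
\sqrt{r(a)}\,|A(a)|&\ge c^{-1}e^{(a^*-a)/2},&&\underline a_n\le a\le a^* .
\end{aligned}
\end{equation}

\noindent\textbf{Step 1: lower bound.} Let $I_n:=[a^\circ+\sqrt{L_n},t_n-\sqrt{L_n}]$ and $a\in I_n$. Since $0<a_{\kappa(a)}-a\le1/\kappa(a)$, (\ref{f}) gives
\[
|\gt(\kappa(a))-\Gamma(a)|\le\frac c{\kappa(a)}\sum_{i\le\kappa(a)}e^{a-a_i}\Delta_i .
\]
The last sum is $\Gamma(a)$ for the kernel $K_1$, so it is $\Op(1)$ by Lemmas \ref{L1} and \ref{L3}. Combining this with (\ref{kappa}), (\ref{exp2}) and (\ref{bias}), we obtain
\begin{equation}\label{grid}
\gt(\kappa(a))=\gamma_1+\gamma_1\Xi_0(a)+\op\left(r(a)^{-1/2}\right),\qquad a\in I_n .
\end{equation}
By Lemma \ref{L2}, the same holds for $\gh$. The tolerance $\kappa(a)^{-\theta}$ is also $\op(r(a)^{-1/2})$ on $I_n$.

Fix $h>0$ and consider $\eta_l:=\Xi_0(lh+h)-\Xi_0(lh)$ for those integers $l$ with $[lh,lh+h]\subset I_n$. Their number is asymptotic to $L_n/h$. By Lemma \ref{L4}, $r(lh)\operatorname{Var}\eta_l$ tends to a positive limit and $\operatorname{Corr}(\eta_l,\eta_{l+1})$ tends to
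\[
\rho_h:=\operatorname{Corr}\left(\Xi_0^\circ(h)-\Xi_0^\circ(0),\ \Xi_0^\circ(2h)-\Xi_0^\circ(h)\right).
\]
For $x\ge0$, we have $|\operatorname{Cov}(\Xi_0(a),\Xi_0(a+x))|\le c\,e^{-x}/r(a+x)$. As $p>1/2$, it follows that $\operatorname{Corr}(\eta_l,\eta_{l'})\to0$ uniformly as $|l-l'|\to\infty$. Gaussian orthant probabilities are continuous in the correlation matrix. By Chebyshev's inequality, the proportion of $l$ with $\eta_l\eta_{l+1}<0$ therefore tends in probability to $\pi^{-1}\arccos\rho_h$.

Delete the $\eta_l$ with $|\eta_l|\le\epsilon\,r(lh)^{-1/2}$. Their expected proportion is at most $c\,\epsilon$, with $c$ depending on $h$, and each deletion removes at most two sign changes. By (\ref{grid}), with probability tending to $1$, every remaining $\eta_l$ gives a swing of the plot from $\kappa(lh+h)$ to $\kappa(lh)$ which has the sign of $-\eta_l$ and exceeds the tolerance. Let $\epsilon\to0$. Each of the three ratios in the theorem is then at least
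\[
\frac{p}{\pi h}\arccos\rho_h+\op(1).
\]

We now let $h\to0$. If $f(0)\ne0$, the two increments in $\rho_h$ equal $-f(0)$ times the increments of $B$, up to $O(h)$ in $L^2$. Thus $\rho_h\to0$ and the bound tends to infinity.

Suppose that $f(0)=0$. The process $e^{-\lambda s}\Xi_0^\circ(s)$ is stationary, with spectral density proportional to $S(\omega):=|\widehat\psi(\omega)|^2/(\lambda^2+\omega^2)$, where $\widehat\psi$ is the Fourier transform of $\psi\,\mathbb I_{[0,\infty)}$. Hence
\[
\frac{\arccos^2\rho_h}{h^2}\ge\frac{2(1-\rho_h)}{h^2}
=\frac{\int2h^{-2}(1-\cos\omega h)\,h^{-2}|e^{(\lambda+i\omega)h}-1|^2S(\omega)d\omega}{\int h^{-2}|e^{(\lambda+i\omega)h}-1|^2S(\omega)d\omega}.
\]
Apply Fatou's lemma to the numerator and dominated convergence to the denominator. The lower limit is at least $\int\omega^2|\widehat\psi|^2/\int|\widehat\psi|^2$. This ratio is infinite if $\psi(0)=f'(0)\neq0$, and equals $\|\psi'\|_2^2/\|\psi\|_2^2$ otherwise. By (\ref{nu2}), we have the lower bound $\nu_K(p)$ in all cases. This proves the theorem when $[K2]$ fails.\medskip

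\noindent\textbf{Step 2: reduction to Gaussian zeros.} Assume $[K2]$. We show that
\begin{equation}\label{key}
N(\gt;k_n)=\mathcal Z_n+\Op(1),\qquad\text{where }\mathcal Z_n:=\mathcal Z(\Xi_1;[a^\circ,t_n]).
\end{equation}
With probability tending to $1$, the knots $a_1,\dots,a_{k_n}$ exceed $\alpha_{k_n}-1$. We cover this half-line by four regions, using a large constant $D$.

(a) By (\ref{kappa}), the number of indices $k$ with $a_k>t_n-D$ is $\Op(1)$.

(b) On $[\underline a_n,a^*-D]$, Lemma \ref{L4}(i) and (\ref{bias}), summed over unit intervals, give $\EE\sup|\Xi_1/A|\le c\,e^{-D/2}$. Also $r^{-\vartheta}=o(|A|)$ there. Note that $\tau_1\mu_K<0$. By (\ref{exp2}), with probability close to $1$ for large $D$ and $n$, $\Gamma'$ has the sign $-\varsigma$ on this whole region.

(c) Let $\mathcal X(s):=\gamma_1\Xi_0^\circ(s)+\varsigma\mu_Ke^{\tau_1s}$. By (\ref{exp2}) and Lemma \ref{L4}(i),
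\begin{equation}\label{local}
\sqrt{k^*}\left(\Gamma-\gamma_1,\Gamma',\Gamma''\right)(a^*+\cdot)\toD(\mathcal X,\mathcal X',\mathcal X''),
\end{equation}
uniformly on compact sets. By Bulinskaya's lemma \citep[Chapter 1]{AW09}, a $C^1$ process with locally bounded one-dimensional densities almost surely has only simple zeros. This applies to $\mathcal X'$. Hence $\Gamma'$ has $\Op(1)$ zeros in $[a^*-D,a^*+D]$.

(d) The remaining region is $I:=[\max(\alpha_{k_n}-1,a^*+D),t_n-D]$. Fix $0<\beta<\vartheta-1/2$ and put
\[
\varepsilon(a):=c_1\sqrt{v(a)}\left\{e^{-\beta(t_n-a)}+e^{-\beta(a-a^*)}\right\}.
\]
Then $|\varepsilon'|\le c_0\varepsilon$ for a constant $c_0\ge1$, and $r^{-\vartheta}+|A|\le c\,\varepsilon/c_1$ on $[a^*,t_n]$. By (\ref{exp2}), we can choose $c_1$, independently of $D$, so that with probability close to $1$
\[
|\Gamma^{(j)}/\gamma_1-\Xi_j|\le\varepsilon/2\quad\text{on }I,\qquad j=1,2 .
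\]
Sum the bound of Lemma \ref{L4}(ii) over unit intervals. We find that $\max(|\Xi_1|,|\Xi_2|)>c_0\varepsilon$ on $I$, except with probability at most $c\,e^{-\beta D/8}$. So, with probability close to $1$ for large $D$, Lemma \ref{L5} applies to $\phi=\Gamma'/\gamma_1$ and $\xi=\Xi_1$, on $I$ and on its subintervals.

By Lemma \ref{L4}(iii), moving the endpoints of $[a^\circ,t_n]$ by bounded amounts changes $\mathcal Z_n$ by $\Op(1)$. By (\ref{step}), the plot cannot turn more often than $\Gamma'$ vanishes. Thus (a)--(d) give $N(\gt;k_n)\le\mathcal Z_n+\Op(1)$.

Conversely, consider two consecutive zeros of $\Gamma'$ in $I\cap[\alpha_{k_n}+1,\infty)$. Between them lies a point $a$ with $|\Gamma'(a)|\ge c^{-1}r(a)^{-\vartheta}$. It belongs to a knot interval $[a_k,a_{k-1})$ with $k\le k_n$, whose length is $\Op(1/r(a))$ by (\ref{kappa}). Moreover $\Gamma''=\Op(1)$, by Lemmas \ref{L1} and \ref{L3}. Since $\vartheta<1$ and $r(a)\ge r(t_n-D)$, for large $D$ and with probability close to $1$, $\Gamma'$ keeps its sign on each of these knot intervals. By (\ref{step}), they give steps of the plot with alternating signs. Hence $N(\gt;k_n)\ge\mathcal Z_n-\Op(1)$, and (\ref{key}) is proved.\medskip

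\noindent\textbf{Step 3: convergence in probability.} The nonnegative variables $\mathcal Z_n/\log m_n$ have means tending to $\nu_K(p)$, by Lemma \ref{L4}(iii). They are at least $\nu_K(p)+\op(1)$, by Step 1 and (\ref{key}). These two facts imply that they converge in probability to $\nu_K(p)$. By (\ref{key}), so does $N(\gt;k_n)/\log m_n$.

The second ratio is handled by Step 1 and $N^{(\theta)}\le N$. For the third, apply Lemma \ref{L2} with an exponent in $(\theta,p)$. Beyond an index which is $\Op(1)$, every swing of $\gh$ exceeding the tolerance is a swing of $\gt$ with the same sign. Hence $N^{(\theta)}(\gh;k_n)\le N(\gt;k_n)+\Op(1)$, and Step 1 gives the matching lower bound.\medskip

\noindent\textbf{Step 4: asymptotic normality.} Under the additional assumption, for some $\epsilon,c_2>0$,
\[
r(t)=r^\circ(t)\left(1+O(e^{-\epsilon t})\right),\qquad r^\circ(t):=c_2\,n\,e^{-t/p}.
\]
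In particular $L_n=p\log m_n+O(1)$. Replace $r$ by $r^\circ$ in the definition of $\Xi_j$. By the argument of Lemma \ref{L4}(i), the supremum of the change on $[a,a+1]$ has expectation at most $c\,e^{-\epsilon a}r(a)^{-1/2}$. The change is therefore $\Op(e^{-\epsilon a/2}r(a)^{-1/2})$, and it is absorbed by $\varepsilon(a)$ in (d) if $\beta\le\epsilon/2$. Thus (\ref{key}) holds with $\mathcal Z_n$ the number of zeros of the stationary process $\int_a^\infty\psi(u-a)dB(u)$ in an interval of length $L_n$. Its mean is $L_n\nu_K(p)/p$.

We use the following theorem of \cite{Cuzick76} and \cite{Slud91}. Let a centered stationary Gaussian process have covariance $\varrho\not\equiv0$, with $\varrho,\varrho''\in L^2(\mathbb R)$ and $\int_0^1t^{-1}(\varrho''(t)-\varrho''(0))dt<\infty$. Then its number of zeros in $[0,L]$, centered and divided by $\sqrt L$, is asymptotically normal with a positive finite variance. In our case, for $t\ge0$,
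\[
\varrho(t)=\int_0^\infty\psi(s)\psi(s+t)ds\quad\text{and}\quad\varrho''(t)=-\int_0^\infty\psi'(s)\psi'(s+t)ds .
\]
By (\ref{f}), both functions are Lipschitz and decay exponentially. The conditions hold, and the proof is complete.\hfill$\square$

\subsection{Proof of Theorem \ref{T2}}

Choose $1<\lambda_0<\min(2,1/(2p))$. By Lemma \ref{L1} and (\ref{Potter}), $\chi(u)=\Op(e^{\lambda_0(u-t_n)})$ on $[1,t_n]$, and $\chi(u)=\Op(1+u-t_n)$ for $u\ge t_n$. Therefore
\[
\zeta_n:=\int_1^\infty e^{t_n-u}\chi(u)du=\Op(1).
\]
By (\ref{f}), $|\mathcal L_j\chi(a)-K(0)e^{a-t_n}\zeta_n|$ is at most a constant times
\[
|\chi(a)|+\int_1^ae^{a-u}|\chi(u)|du+\int_a^\infty e^{2(a-u)}|\chi(u)|du=\Op\left(e^{\lambda_0(a-t_n)}\right).
\]
So, for $j=0,1,2$ and $\alpha_{k_n}-1\le a\le t_n$, expansion (\ref{exp1}) becomes
\begin{multline}\label{strong}
\Gamma^{(j)}(a)-\gamma_1\mathbb I_{\{j=0\}}
=e^{a-t_n}\left\{\gamma_1K(0)\zeta_n+\Op\left(e^{(\lambda_0-1)(a-t_n)}\right)+\op(1)\right\}\\
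+\{\tau_1^j\mu_K+\op(1)\}A(a).
\end{multline}

We next show that
\begin{equation}\label{anti}
\lim_{\epsilon\to0}\limsup_{n\to\infty}\sup_x\PP(|\zeta_n-x|\le\epsilon)=0 .
\end{equation}
Let $\mathcal F$ be generated by $(Z_{(i)},\delta_{(i)})$, $i\ge2$. The knot $a_1$ and the restriction of $Q$ to $[0,a_1)$ are $\mathcal F$-measurable, while $Q=Z_{(1)}$ on $[a_1,\infty)$. Thus, on the event $\{a_1\ge1\}$, whose probability tends to $1$,
\[
\zeta_n=\zeta_n'+e^{t_n-a_1}(T_{(1)}-T_{(2)}),
\]
with $\zeta_n'$ being $\mathcal F$-measurable. Given $\mathcal F$, the variable $Z_{(1)}$ has survival function $\overline H(z)/\overline H(Z_{(2)})$ for $z\ge Z_{(2)}$. Hence the conditional distribution function of $T_{(1)}-T_{(2)}$ converges uniformly, in probability, to the exponential one with mean $p$. Since $t_n-a_1=\Op(1)$, (\ref{anti}) follows.

By (\ref{anti}), for large $D$ and $n$, the following holds with probability close to $1$ on all of $[\alpha_{k_n}-1,t_n-D]$. The first term in (\ref{strong}) has the sign of $\zeta_n$, and the second has the sign $(-1)^j\varsigma$. If $\zeta_n$ has the sign $-\varsigma$, then $\Gamma'$ does not vanish on this interval. If $\zeta_n$ has the sign $\varsigma$, then $\Gamma''$ has a constant sign, so $\Gamma'$ vanishes at most once. Only $\Op(1)$ indices have $a_k>t_n-D$. By (\ref{step}), this proves the statements on turning points.

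Finally, take $j=0$ and $a=a_{k_n}=\alpha_{k_n}+\op(1)$ in (\ref{strong}). For a deterministic sequence $x_n$, we get
\[
e^{t_n-\alpha_{k_n}}\left(\gt(k_n)-\gamma_1\right)=\gamma_1K(0)\zeta_n+x_n+\op(1+|x_n|).
\]
By (\ref{anti}) and the tightness of $\zeta_n$, this is bounded away from $0$ in probability. Since $e^{t_n-\alpha_{k_n}}=k_n^{p+o(1)}=o(\sqrt{k_n})$, the last assertion follows.\hfill$\square$

\subsection{Proof of Theorem \ref{T3}}

The change of variables $y=e^{-u/p}$ shows that $x\mapsto\mathcal X(-p\log x)$ has the law of $\mathcal Y$. Write
\[
e^{-\lambda s}\mathcal X'(s)=\gamma_1e^{-\lambda s}\Xi_1^\circ(s)+\varsigma\tau_1\mu_Ke^{(\tau_1-\lambda)s}.
\]
The first term is a stationary ergodic Gaussian process whose supremum over a unit interval is integrable. Almost surely, it is $o(|s|)$ as $s\to-\infty$, so $\mathcal X'$ has the sign $-\varsigma$ near $-\infty$. As $s\to+\infty$, the second term vanishes, and by ergodicity $\mathcal X'$ takes both signs. Hence $\mathcal X'$ has a smallest zero $S_0$, which is simple, and we may set $R=e^{-S_0/p}$.

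Choose $D$ so large that $|S_0|<D-1$ and the conclusion of Step 2(b) hold with probability close to $1$. By Skorokhod's representation theorem, we may assume that the convergence (\ref{local}) is almost sure on $[-D,D]$. On the above event, for all small $\epsilon>0$ and then large $n$, $\Gamma'$ has the sign $-\varsigma$ on $[\underline a_n,a^*+S_0-\epsilon]$ and the sign $\varsigma$ on $[a^*+S_0+\epsilon,a^*+S_0+2\epsilon]$.

Since $k_n/k^*\to\infty$, we have $a_{k_n}-a^*\toP-\infty$. The gaps between knots in $[a^*-D,a^*+D]$ are $\Op(1/k^*)$. By (\ref{step}), it follows that $|a_{\widehat k}-a^*-S_0|\le2\epsilon$ with probability close to $1$. Consequently
\[
\left(a_{\widehat k}-a^*,\ \sqrt{k^*}\{\Gamma(a_{\widehat k})-\gamma_1\}\right)\toD(S_0,\mathcal X(S_0)).
\]
By (\ref{knots}), $\widehat k\toP\infty$ and $\alpha_{\widehat k}=a_{\widehat k}+\op(1)$. Therefore
\[
\widehat k/k^*=(1+\op(1))\,r(\alpha_{\widehat k})/r(a^*)=(1+\op(1))\,e^{-(a_{\widehat k}-a^*)/p}.
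\]
This proves the result for $\gt$, and Lemma \ref{L2} transfers it to $\gh$.\hfill$\square$

\subsection{Proof of Proposition \ref{P1}}

In this model, Lemma \ref{L3} holds with $A\equiv0$. The variables $Z_j$ and $\delta_j$ are independent. By R\'enyi's representation, $k\Delta_k=p\gamma_1E_k$, where the $E_k$ are standard exponential, the $\delta_{(k)}$ are Bernoulli with mean $p$, and all are independent. In particular $\Delta_k=\Op(k^{-1}\log2k)$. From (\ref{d}),
\begin{equation}\label{dd}
d(k)-d(k-1)=\Delta_k\sum_{i=0}^ke_i(a_k)+\sum_{i=0}^{k-1}\{e_i(a_k)-e_i(a_{k-1})\}\ell_{i,k-1}.
\end{equation}
By the bounds in the proof of Lemma \ref{L2}, this is $\Op(k^{-1-\theta})$ for every $\theta<p$. It suffices to count the turning points in $\epsilon k_n\le k\le k_n$ and then let $\epsilon\to0$.

(i) For $K=K_1$, we have $\gt(k)=e^{-\delta_{(k)}/k}\gt(k-1)+\Delta_k$. By (\ref{exp2}), $\gt(k-1)=\gamma_1+\op(1)$ on our range. Hence
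\[
k\{\gt(k)-\gt(k-1)\}=\gamma_1(pE_k-\delta_{(k)})+\op(1),
\]
and by (\ref{dd}) the same holds for $\gh$. The variables $pE_k-\delta_{(k)}$ are independent and identically distributed, have no atom, and are negative with probability $\varpi$. The law of large numbers gives the result.

(ii) Suppose that $\delta_{(k)}=0$. Then $a_k=a_{k-1}$, and (\ref{step}) and (\ref{dd}) give
\[
\gh(k)-\gh(k-1)=\Delta_k\sum_{i=0}^ke_i(a_k).
\]
By (\ref{f}), $f''>0$ on some half-line $[s_0,\infty)$, so $e_i(a_k)\le0$ whenever $a_i-a_k\ge s_0$. By (\ref{knots}), the other indices satisfy $k/i=\Op(1)$, and they contribute $\Op(1/k)$ in total. On the other hand, $-e_0(a_k)=f(a_0-a_k)=k^{-p}e^{\Op(1)}$. Since $p<1$, with probability tending to $1$, all the steps with $\delta_{(k)}=0$ in our range are negative.

Suppose that $\delta_{(k)}=1$. We have $a_k-\alpha_{k_n}=p\log(k_n/k)+\op(1)$. By (\ref{exp2}) and Lemma \ref{L4}(i), $\sqrt{k_n}\,\Gamma'(\alpha_{k_n}+\cdot)$ converges in law to $\gamma_1\Xi_1^\circ$, uniformly on compact sets. Pass to a Skorokhod representation and identify $\mathcal Y_0(x)$ with $\gamma_1\Xi_0^\circ(-p\log x)$. Then (\ref{step}) and (\ref{dd}), with $\theta>1/2$, give
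\[
k_n^{3/2}\{\gh(k)-\gh(k-1)\}=p^{-1}\mathcal Y_0'(k/k_n)+\op(1).
\]

The function $\mathcal Y_0'$ has finitely many zeros in $[\epsilon,1]$. Remove small neighborhoods of them. Where $\mathcal Y_0'<0$, all steps are negative and the plot does not turn. Where $\mathcal Y_0'>0$, it turns exactly when $\delta_{(k)}\ne\delta_{(k-1)}$. The number of such $k\le xk_n$ is $\{2p(1-p)x+\op(1)\}k_n$, uniformly in $x\in[0,1]$. This gives the stated limit. It is positive by the ergodicity of $e^{-\lambda s}\Xi_1^\circ(s)$, and its mean follows from $\PP(\mathcal Y_0'(x)>0)=1/2$.\hfill$\square$

\end{document}
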